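# Nesting for Freshness: The Large-System Age of Information Region of Blind Scheduling under Unknown Static SNR

Claude

*Autonomous unpublished manuscript*

**Abstract**—A blind scheduler receives neither acknowledgments nor channel measurements. We determine the age of information (AoI) that it can attain over Gaussian links with static, unknown signal-to-noise ratios (SNRs), in the limit of long updates, many updates per slot, and many slots per round. For every finite set of possible SNRs, we characterize the achievable AoI region exactly, both for orthogonal frequency division multiple access (OFDMA) packet schedules and for arbitrary causal downlink codes. A round-robin with nested protection levels attains the whole region, and one inequality describes it up to the best possible factor $\kappa=1/(2\ln^22)\approx1.041$. In the same limit, we give a necessary and sufficient condition on a finitely supported SNR distribution for equal sub-carrier shares to be optimal. If the capacity is known only within a factor $\rho$, the optimal worst-case AoI penalty in OFDMA is within $0.05$ of $1+\kappa\ln\rho$, against $\rho$ for equal shares.

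**Index Terms**—Age of information, blind scheduling, OFDMA, compound channel, broadcast channel

## I. Introduction

The age of information (AoI) [2] measures how stale a receiver's newest update is. Most schedulers that minimize it rely on acknowledgments or channel knowledge [3], both of which are expensive in large networks of simple user equipment (UE). Han, Zhu, Jiang, Sun and Schotten [1] therefore asked for the best *blind* OFDMA schedule. For channels that are independent and identically distributed over UEs, sub-carriers and slots, their answer is fairness: serve clusters of UEs in round-robin (RR) order, and share the sub-carriers equally.

Other studies without feedback mostly assume that each link's statistics are known. Cyclic schedules for known loss probabilities are designed in [4], and coding for a known erasure channel is studied in [5]. Wegener and Jorswieck [6] show that mixing blocklengths can help a single link with known error probabilities, and give sufficient conditions for one blocklength to be optimal. Layered coding is used in [7] to maximize throughput under an AoI constraint when the fading changes from slot to slot. The minimum AoI of a noiseless broadcast channel with channel knowledge and linear precoding is found in [8].

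For UEs at fixed locations, however, path loss and shadowing are unknown and do not average out. It is argued in [1, Sec. III-A] that a blind scheduler cannot exploit such heterogeneity, since it cannot tell which UE to favor. Yet it can treat all UEs alike while treating their *updates* differently. Occasional long packets serve a UE if its link is weak, and short packets in between serve it if its link is strong. This raises three questions: what the best mixture is, whether more elaborate coding does better, and when fairness remains optimal.

We answer them in a large-system limit. *i)* For any finite set of possible SNRs, we find the exact blind AoI region, both for OFDMA schedules and for all causal downlink codes. To our knowledge, neither region was known. *ii)* We describe each region by one inequality up to a factor $1.0406\ldots$, which cannot be reduced. *iii)* We determine exactly which finitely supported SNR distributions make fairness optimal. *iv)* We show that the worst-case price of not knowing the SNR in OFDMA is logarithmic in the capacity range, and determine it to within $0.05$. For a bounded maximum SNR, arbitrary codes save at most an additive constant.

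Several ingredients are borrowed. Viewing an unknown channel as a broadcast channel is due to Cover [9]. Our coding converse combines Bergmans' entropy-power argument [10] with the reverse-hypercontractivity method of Liu and Özgür [11]. The rounding in Theorem 2 is Roundy's power-of-two rounding for lot sizing [12], in its randomized form [13]; his constant is $\sqrt\kappa$. Related ideas appear in universal restart sequences [14], in priority encoding [15], and in the de Bruijn–Erdős theorem on the largest gap of nested point sets [16].

Sec. II sets up the model, and Sec. III states the main results. Sec. IV treats a common SNR at finite blocklength, Sec. V gives numerical values, and Sec. VI concludes. The longer proofs are in the appendices, and Tab. I lists the notation.

**Table I: Main notation**

| Notation | Meaning | Notation | Meaning |
|---|---|---|---|
| $I$ | number of UEs | $C(\gamma)$ | capacity $\ln(1+\gamma)$ |
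| $M$ | number of sub-carriers | $\Delta(\gamma)$ | normalized AoI at SNR $\gamma$ |
| $\tau$ | nats per update | $r_l$ | update rate at level $l$ |
| $D$ | time unit of $I\tau/M$ slots | $q_l$ | length-weighted mean gap at level $l$ |

## II. System Model

There are $I$ UEs and $M$ sub-carriers, each carrying one complex symbol per slot. In every slot, each UE has a new update, uniform on a set of $e^\tau$ values. All updates are independent. UE $i$ has a constant SNR $\gamma_i>0$, unknown to the transmitting side, and there is no feedback. A scheme may use a shared random seed that is independent of the updates and channels. We consider two classes of blind schemes.

**Class O (OFDMA schedules).** In slot $t$, UE $i$ sends its current update on $b_i(t)\ge0$ sub-carriers. These numbers are determined by the seed and satisfy $\sum_ib_i(t)\le M$. Packets are lost independently. Following [1], a packet on $b\ge1$ sub-carriers is lost with probability
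$$\varepsilon(\gamma,b)=Q\left(\frac{bC(\gamma)-\tau}{\sqrt{bV(\gamma)}}\right),\qquad V(\gamma)=1-(1+\gamma)^{-2},$$
where $Q$ is the Gaussian tail function. We impose no cap on $\varepsilon$. Sec. III uses only that, for fixed $\gamma$ and $\eta\in(0,1)$, as $\tau\to\infty$,
$$\sup_{bC(\gamma)\ge(1+\eta)\tau}\varepsilon(\gamma,b)\to0,\qquad \tau\sup_{bC(\gamma)\le(1-\eta)\tau}\big(1-\varepsilon(\gamma,b)\big)\to0.\tag{1}$$
Both limits follow from $V\le1$ and $Q(y)\le e^{-y^2/2}$ for $y\ge0$.

**Class G (general codes).** The $M$ symbols of a slot are arbitrary functions of the seed and of all updates generated so far. Their long-run expected power per symbol is at most $1$. Receiver $i$ knows $\gamma_i$ and observes the symbols in white $\mathcal{CN}(0,1/\gamma_i)$ noise. It may issue one estimate of each update of UE $i$, at any time from the generation of that update onward. An update is delivered when a correct estimate is issued. Wrong estimates are ignored, so error detection is free, as in class O.

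Class G is the general downlink. It allows superposition, incremental redundancy and coding across updates, with no reliability requirement. It also contains every orthogonal uplink scheme with separate decoding of the UEs, whatever its coding and its power control within the same budget.

Let $u_i(t)$ be the generation slot of the newest update of UE $i$ delivered by the end of slot $t$, or $0$ if there is none. The AoI is $h_i(t)=t-u_i(t)+1$. In both classes its law depends on the SNRs only through $\gamma_i$, so we define
$$\Delta(\gamma)=\frac1D\limsup_{T\to\infty}\frac1{IT}\sum_{i=1}^I\sum_{t=1}^T\mathbb E_{\gamma_i=\gamma}\,h_i(t),\qquad D=\frac{I\tau}{M}.$$

The *large-system limit* is any fixed sequence of systems with
$$\tau\to\infty,\qquad M/\tau\to\infty,\qquad D\to\infty,\qquad \ln D=o(\tau).\tag{2}$$
Given a set $\Gamma$ of possible SNRs, a profile $\Delta^*:\Gamma\to(0,\infty)$ is *achievable* if some sequence of schemes has $\limsup\Delta(\gamma)\le\Delta^*(\gamma)$ for every $\gamma\in\Gamma$.

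## III. Analyses: Blind Scheduling under Unknown SNR

Except in Sec. III-D, let $\Gamma=\{\gamma_1<\dots<\gamma_L\}$, where the subscript now denotes an SNR level. Write $C_l=C(\gamma_l)$ and $\Delta_l^*=\Delta^*(\gamma_l)$.

### A. The Exact Region: Nested Round-Robin

A *pattern* consists of an interval $[0,x)$ and partitions $\mathcal P_1,\dots,\mathcal P_L$ of it into finitely many half-open intervals, each partition refining the previous one. The left endpoints of $\mathcal P_l$ represent the updates decoded at SNR $\gamma_l$. Put
$$r_l=\frac{|\mathcal P_l|}{x},\qquad q_l=\frac1x\sum_{J\in\mathcal P_l}|J|^2,\qquad r_0=0.$$
Let $\mathcal N\subset\mathbb R^{2L}$ be the closure of the set of all such pairs $(r,q)$. It does not depend on the channel.

Concatenating patterns averages their pairs with weights proportional to their lengths, so $\mathcal N$ is convex. Stretching time by $s>0$ maps $(r,q)$ to $(r/s,sq)$. On $\mathcal N$, the vector $r$ is nondecreasing, and $r_lq_l\ge1$ by the Cauchy–Schwarz inequality.

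The channel enters through the costs
$$\Psi_{\rm O}(r)=\sum_{l=1}^L\frac{r_l-r_{l-1}}{C_l},\qquad \Psi_{\rm G}(r)=\sum_{l=1}^L\frac{e^{r_l}-e^{r_{l-1}}}{\gamma_l}.$$
Summation by parts shows that both are convex and strictly increasing in each $r_l$. We write $\Psi$ for the cost of the class under consideration.

**Theorem 1.** *Let $\Gamma$ be finite. In either class, a profile $\Delta^*$ is achievable in the limit (2) if and only if some $(r,q)\in\mathcal N$ satisfies*
$$\Psi(r)\le1\quad\text{and}\quad q_l\le2\Delta_l^*\ \text{ for all }l.$$

The proof, given in Appendix A, has three steps.

1. Every cluster of UEs repeats the same pattern with its own time shift, which makes the load per slot asymptotically constant. We call this schedule *nested RR*.
2. For any scheme, the updates delivered at the different SNRs define random patterns, whose average lies in $\mathcal N$.
3. The rates of these patterns obey $\Psi\le1$. In class G, the set of decoded updates may depend on the noise and on the data, so the usual broadcast converse does not apply directly. We show that this set and its contents are almost determined by an independent observation at slightly higher SNR.

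### B. A Closed Form with a Sharp Constant

Let $\kappa=1/(2\ln^22)=1.04068\ldots$

**Theorem 2.** *Let $\Gamma$ be finite and $\Delta_1^*\ge\dots\ge\Delta_L^*$. In either class, in the limit (2),*
$$\Psi\Big(\frac{\kappa}{2\Delta^*}\Big)\le1\ \Longrightarrow\ \Delta^*\text{ is achievable}\ \Longrightarrow\ \Psi\Big(\frac1{2\Delta^*}\Big)\le1,$$
*where division is componentwise. In neither class does a constant smaller than $\kappa$ work for all finite $\Gamma$.*

The proof is in Appendix B. Now suppose that each UE has SNR $\gamma_l$ with probability $p_l>0$. The *optimal average AoI* is the infimum of $\sum_lp_l\Delta_l^*$ over achievable profiles. By Theorems 1 and 2, it lies between $1$ and $\kappa$ times the value of the convex program
$$\min\Big\{\sum_l\frac{p_l}{2r_l}:\ 0<r_1\le\dots\le r_L,\ \Psi(r)\le1\Big\}.$$

### C. Known SNR Distribution: When Fairness Is Optimal

A *fair* schedule is a clustered RR in which every packet has the same number $b$ of sub-carriers. It delivers to each UE at most once per $Ib/(M(1-\varepsilon))$ slots on average, so
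$$\Delta(\gamma)\ge\frac{b}{2\tau(1-\varepsilon(\gamma,b))}.$$
By (1), $\Delta(\gamma_1)$ stays bounded only if $b\ge(1-o(1))\tau/C_1$. The best fair profile is therefore the constant $1/(2C_1)$, which is attained by the pattern with a single interval.

**Theorem 3.** *Let the SNR distribution have finite support $\Gamma$, and let $F_l=\Pr(\gamma\ge\gamma_l)$. In the limit (2), the best fair schedule attains the optimal average AoI*

*(a) in class O if and only if $F_l\le\dfrac{2C_1}{C_1+C_l}$ for all $l$;*

*(b) in class G if and only if $F_l\le\dfrac{2\gamma_1}{\gamma_1+\gamma_l}$ for all $l$.*

The proof is in Appendix C. It shows that testing one modification suffices: insert a less protected update halfway between two regular ones. If this helps at no level, then no blind scheme of the class improves on fairness.

### D. Known SNR Range: The Price of Blindness

Let $\Gamma=[\gamma_{\min},\gamma_{\max}]$ with $0<\gamma_{\min}<\gamma_{\max}$, and put $\rho=C(\gamma_{\max})/C(\gamma_{\min})$. If all UEs had one known SNR $\gamma$, the optimal AoI in both classes would be $1/(2C(\gamma))$, by Theorem 1 with $L=1$. Define $K_{\rm O}$ and $K_{\rm G}$ as the infimum of those $k$ for which the profile $k/(2C(\gamma))$ is achievable on $\Gamma$ in the respective class. Fair schedules need $k\ge\rho$.

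**Theorem 4.** *In the limit (2),*
$$0.95+\kappa\ln\rho\ \le\ K_{\rm O}\ \le\ \kappa+\kappa\ln\rho,$$
$$0.95+\kappa\ln\rho-(1+\kappa)\ln\Big(1+\frac{\gamma_{\max}}2\Big)\ \le\ K_{\rm G}\ \le\ \kappa+\kappa\ln\rho.$$
*The lower bounds hold even if achievability is required only on each finite subset of $\Gamma$ separately.*

The proof is in Appendix D. Counting resources alone gives the coefficient $1$ in front of $\ln\rho$. The extra factor $\kappa$ arises because nested sets of update times cannot all be evenly spaced.

## IV. Extension: A Common SNR at Finite Blocklength

In [1], the cluster order, the sub-carrier assignment and the cluster size are optimized in turn. For a common SNR, the next result compares fairness with all joint, time-varying allocations, and needs no limit.

**Proposition 1.** *Fix $I,M,\tau$ and a common SNR $\gamma$. Let $\phi(b)=\frac{1-\varepsilon(\gamma,b)}{1+\varepsilon(\gamma,b)}$, let $b^*$ maximize $\phi(b)/b$ over $\{1,\dots,M\}$, and put $\lambda=Ib^*/(M\phi(b^*))$. Every class O schedule has average AoI at least $(1+\lambda)/2$ slots. If $M/b^*$ is an integer dividing $I$, the fair schedule with packet size $b^*$ attains this bound.*

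*Proof.* Condition on the seed and let $a_i(t)=\mathbb Eh_i(t)$. Then $a_i(t)=1+\varepsilon a_i(t-1)$ with $\varepsilon=\varepsilon(\gamma,b_i(t))$, where an idle UE has $\varepsilon=1$ and $\phi=0$. Minimizing over $y$ gives
$$(y-\lambda)^2-(\varepsilon y-\lambda)^2\ge-\lambda^2\frac{1-\varepsilon}{1+\varepsilon}.$$
At $y=a_i(t-1)$ this reads
$$2a_i(t)\ge1+2\lambda-\lambda^2\phi(b_i(t))+(a_i(t)-\lambda)^2-(a_i(t-1)-\lambda)^2.$$
Average over $i$ and $t$, use $\sum_i\phi(b_i(t))\le I/\lambda$, and let the horizon grow. This proves the bound. RR with period $\alpha=Ib^*/M$ has average AoI $\frac{\alpha+1}2+\frac{\alpha\varepsilon}{1-\varepsilon}=\frac{1+\lambda}2$. ∎

## V. Numerical Evaluation

The values in this section are evaluations of the large-system formulas, not simulations. Tab. II illustrates Theorem 4.

**Table II: Worst-case AoI relative to a known SNR**

| SNR range | Best fair schedule | Best OFDMA schedule |
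|---|---|---|
| $0$ to $10$ dB | $3.46$ | between $2.24$ and $2.34$ |
| $-10$ to $10$ dB | $25.2$ | between $4.30$ and $4.40$ |
| $-20$ to $20$ dB | $464$ | between $7.33$ and $7.43$ |

For Theorem 3, let each UE be at either $0$ dB or $10$ dB. Fairness is optimal among OFDMA schedules exactly when the strong fraction is at most $0.448\ldots$, and among all codes exactly when it is at most $2/11$. If that fraction is $0.9$, sending four short packets between consecutive long ones multiplies the average AoI by $(1+4C_1/C_2)(0.1+0.9/5)\approx0.60$.

## VI. Conclusion

Under static unknown SNR and in the large-system limit, blind AoI optimization separates into a capacity constraint and a problem about nested partitions. Nested RR attains the resulting region, and equal sub-carrier shares are optimal exactly under the tail conditions of Theorem 3. Non-orthogonal uplink access, and finite-blocklength corrections under unknown SNR, remain open.

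## Appendix A: Proof of Theorem 1

### 1) Achievability

Stretch the given point of $\mathcal N$ slightly and approximate it by a pattern. This gives a pattern with $\Psi(r)<1$ whose $q$ exceeds $2\Delta^*$ by an arbitrarily small amount. By a diagonal argument, it suffices to achieve $q/2$ for such a fixed pattern.

The *level* of a left endpoint $y$ of $\mathcal P_L$ is the least $l$ for which $y$ is a left endpoint of $\mathcal P_l$. There are $x(r_l-r_{l-1})$ points of level $l$.

Let $P=\lceil xD\rceil$, and divide the UEs into $P$ clusters of size at most $\lceil I/P\rceil$. For each endpoint $y$, the UEs of cluster $c$ send their current updates, with the level of $y$, in the slots
$$t\equiv c+\lfloor yD\rfloor\pmod P.$$
For large $D$ these offsets are distinct. Each pair $(t,y)$ activates exactly one cluster. Since $I/D=M/\tau\to\infty$, a slot contains at most $(1+o(1))(r_l-r_{l-1})M/\tau$ updates of level $l$.

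In class O, choose $\eta>0$ with $(1+\eta)\Psi_{\rm O}(r)<1$, and give each level-$l$ update $\lceil(1+\eta)\tau/C_l\rceil$ sub-carriers. The packets of a slot eventually fit into $M$ sub-carriers, and (1) applies to them.

In class G, join the level-$l$ updates of a slot into one message, padded to a fixed length with independent dummy updates. Send the $L$ messages with a superposition code of length $M$ [9], [17, Ch. 5]. Such a code gives layer $l$ the power $\xi_{l-1}-\xi_l$, where $\xi_L=0$, and supports any rates below
$$\ln\frac{\xi_{l-1}+1/\gamma_l}{\xi_l+1/\gamma_l}.$$
Layers $1,\dots,l$ are then decoded with vanishing error probability at every SNR $\gamma\ge\gamma_l$. Equating these rates with $r_l-r_{l-1}$ gives total power $\xi_0=\Psi_{\rm G}(r)<1$, which leaves the required slack.

In both classes, a UE with SNR $\gamma\ge\gamma_l$ thus loses each update of level at most $l$ with probability at most some $\delta\to0$, independently across slots. Count only these updates. Without losses, their gaps are $|J|D+O(1)$ for $J\in\mathcal P_l$, so the average AoI is $D(q_l/2+o(1))$. Every gap is at most $P$, so losses add at most $P\sum_{j\ge1}\delta^j=o(D)$ to the expected AoI. Hence
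$$\limsup\Delta(\gamma)\le q_l/2\qquad\text{for every }\gamma\ge\gamma_l.\tag{3}$$

### 2) From a scheme to a pattern

Take schemes that achieve $\Delta^*$. For each system, choose a horizon $T$ so large that $D/T\to0$ and the normalized AoI over $T$ slots at each $\gamma_l$ is at most $\Delta_l^*+o(1)$. In class G, also require the average power $\xi_0$ over these slots to be at most $1+o(1)$. Put $n=MT$.

Use one seed and one array $W$ of updates, but $L$ independent channel realizations. In the $l$th realization every UE has SNR $\gamma_l$. In class G, give all receivers the same noise within a realization, which changes no UE's expected AoI.

Let $S_l\subset\{1,\dots,I\}\times\{1,\dots,T\}$ index, by UE and generation slot, the updates delivered by time $T$ in realization $l$. Define
$$\bar S_l=S_1\cup\dots\cup S_l,\qquad R_l=\frac{\tau\,\mathbb E|\bar S_l|}{n},\qquad \bar S_0=\emptyset.$$

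For UE $i$, cut $[0,T)$ at the points $t-1$ with $(i,t)\in\bar S_l$. These partitions are nested. During an interval of length $m$, the AoI in realization $l$ is at least $1,2,\dots,m$, and so sums to at least $m^2/2$.

Shrink time by $D$, and average over the UEs and all randomness. By convexity we obtain $(r,q)\in\mathcal N$ with
$$R_l\le r_l\le R_l+D/T,\qquad q_l\le2\Delta_l^*+o(1).$$
It remains to prove that, for each fixed $\eta\in(0,1)$,
$$(1-\eta)\Psi(R)\le1+o(1).\tag{4}$$
Indeed, the pairs $(r,q)$ are then bounded, and any limit point satisfies the conditions of the theorem.

### 3) Proof of (4) in class O

An update in $\bar S_l\setminus\bar S_{l-1}$ is delivered in realization $l$. There are at most $n$ packets in total. By (1), the expected number delivered in realization $l$ on at most $(1-\eta)\tau/C_l$ sub-carriers is $o(n/\tau)$. The sets $\bar S_l\setminus\bar S_{l-1}$ are disjoint, and all packets together occupy at most $n$ symbols. Therefore
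$$\sum_l\frac{(1-\eta)\tau}{C_l}\Big(\mathbb E|\bar S_l\setminus\bar S_{l-1}|-o(n/\tau)\Big)\le n,$$
which is (4).

### 4) Proof of (4) in class G

We use two published inequalities for white complex Gaussian vectors in $\mathbb C^n$. Here $\mathsf h$ denotes differential entropy.

*Reverse hypercontractivity* ([18]; see [11, Sec. III-C]). Let $Z'$ and $Z''$ be independent, with variances $(1-\eta)\sigma$ and $\eta\sigma$ per coordinate. For measurable $f:\mathbb C^n\to[0,1]$,
$$\mathbb E\ln\mathbb E[f(Z'+Z'')\mid Z']\ \ge\ \eta^{-1}\ln\mathbb Ef(Z'+Z'').\tag{5}$$

*Conditional entropy-power inequality* [17, Ch. 2]. If $Z$ has variance $\sigma$ per coordinate and is independent of $(Y,U)$, then
$$e^{\mathsf h(Y+Z|U)/n}\ge e^{\mathsf h(Y|U)/n}+\pi e\sigma.\tag{6}$$

Below, all probabilities and information quantities are conditioned on the seed.

Let $X\in\mathbb C^n$ be the transmitted vector, and let $V_l=(S_l,W_{S_l})$. Introduce new observations $\bar Y_l=X+\bar Z_l$ with noise variances $\sigma_l=(1-\eta)/\gamma_l$. Their noises are independent of everything defined so far. Couple them so that $\bar Y_{l-1}$ equals $\bar Y_l$ plus independent Gaussian noise.

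**Step 1: $\bar Y_l$ almost determines $V_l$.** For a possible value $v=(s,w)$ of $V_l$, let $f_v(y)$ indicate that the decoders for SNR $\gamma_l$, on input $y$, issue the estimates $w$ on the index set $s$. For fixed $s$ and $y$ we have $\sum_wf_{(s,w)}(y)\le1$. Let $Z''$ be fresh noise of variance $\eta/\gamma_l$. Then
$$\nu(v\mid y)=\Pr(S_l=s)\,\mathbb Ef_v(y+Z'')$$
sums over $v$ to at most one. Consequently $H(V_l|\bar Y_l)\le-\mathbb E\ln\nu(V_l\mid\bar Y_l)$.

Condition on $W$ and $V_l=v$, and apply (5) to $f_v(X+\cdot)$ with $Z'=\bar Z_l$. The noise $\bar Z_l+Z''$ has variance $1/\gamma_l$. The mean of $f_v(X+\cdot)$ under such noise is at least $\Pr(V_l=v\mid W)$, because $V_l=v$ forces $f_v=1$ in realization $l$. It follows that
$$H(V_l|\bar Y_l)\le H(S_l)+\eta^{-1}H(V_l|W)\le(1+\eta^{-1})H(S_l).\tag{7}$$

Let $\mu_l=\tau\mathbb E|S_l|/n$. Subadditivity of entropy over the $IT$ membership indicators, and concavity of binary entropy, give
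$$H(S_l)\le\mathbb E|S_l|\ln\frac{eIT}{\mathbb E|S_l|}=\frac{n\mu_l}\tau\ln\frac{eD}{\mu_l}\le\frac n\tau(\mu_l\ln D+1).\tag{8}$$
Since $\Pr(V_l=(s,w))\le e^{-\tau|s|}$, we also have
$$n\mu_l\le H(V_l)\le I(X;\bar Y_l)+H(V_l|\bar Y_l)\le n\ln(1+\xi_0/\sigma_l)+H(V_l|\bar Y_l).$$
Together with (7), (8) and $\ln D=o(\tau)$, this shows that $\mu_l=O(1)$. Hence both $H(S_l)$ and $H(V_l|\bar Y_l)$ are $o(n)$.

**Step 2: Delivery rates are mutual informations.** Put $U_l=(V_1,\dots,V_l)$, with $U_0$ constant. The variable $U_l$ is equivalent to $(S_1,\dots,S_l,W_{\bar S_l})$. Each of its values has probability at most $e^{-\tau|\bar S_l|}$, so
$$nR_l\le H(U_l)\le nR_l+\sum_{j\le l}H(S_j)=nR_l+o(n).$$
By data processing, $H(U_l|\bar Y_l)\le\sum_{j\le l}H(V_j|\bar Y_j)=o(n)$. Therefore
$$a_l:=\frac1nI(U_l;\bar Y_l\mid U_{l-1})=R_l-R_{l-1}+o(1).$$

**Step 3: The power constraint.** Define $\xi_l$ for $l\ge1$ by $\mathsf h(\bar Y_l|U_l)=n\ln(\pi e(\xi_l+\sigma_l))$. Since $\bar Z_l$ is independent of $(X,U_l)$, we have $\xi_l\ge0$. Moreover,
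$$\mathsf h(\bar Y_l|U_{l-1})\le n\ln\big(\pi e(\xi_{l-1}+\sigma_l)\big).$$
For $l=1$ this is the Gaussian maximum-entropy bound. For $l\ge2$ it follows from (6), applied to the passage from $\bar Y_l$ to $\bar Y_{l-1}$.

Subtracting the two entropies gives $\xi_{l-1}\ge e^{a_l}\xi_l+(e^{a_l}-1)\sigma_l$. The vector $R$ is bounded, since $R_L\le\sum_l\mu_l$. Iterating therefore yields
$$1+o(1)\ge\xi_0\ge\sum_le^{a_1+\dots+a_{l-1}}(e^{a_l}-1)\sigma_l=(1-\eta)\Psi_{\rm G}(R)+o(1).$$
This is (4). ∎

## Appendix B: Proof of Theorem 2

If $\Delta^*$ is achievable, Theorem 1 gives $r_l\ge1/q_l\ge1/(2\Delta_l^*)$. The second implication follows because $\Psi$ is increasing.

For the first implication, put $r_l=\kappa/(2\Delta_l^*)$ and $\alpha_l=1/(2r_l\ln2)$. Let $U$ be uniform on $[0,1)$, and let $x_l$ be the least element of $\{2^{U+j}:j\in\mathbb Z\}$ that is at least $\alpha_l$. Each ratio $x_l/x_{l+1}$ is an integer. Cutting $[0,x_1)$ into equal pieces of length $x_l$ therefore gives a pattern.

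Since $x_l$ is log-uniform on $[\alpha_l,2\alpha_l)$,
$$\mathbb E\frac1{x_l}=\frac1{2\alpha_l\ln2}=r_l,\qquad\mathbb Ex_l=\frac{\alpha_l}{\ln2}=\frac\kappa{r_l}=2\Delta_l^*.$$
As $\mathcal N$ is closed and convex, $(r,2\Delta^*)\in\mathcal N$, and Theorem 1 applies.

For sharpness, first note that $\Psi_{\rm O}(r)\le1$ implies $\Psi_{\rm G}(r)\le1$ for nonnegative nondecreasing $r$. Indeed, such an $r$ is a convex combination of $0$ and the vectors $(C_j\mathbf 1_{l\ge j})_l$, at each of which $\Psi_{\rm G}=1$.

Every finite subset of $[\gamma_{\min},\gamma_{\max}]$ satisfies $\sum_l(C_l-C_{l-1})/C_l\le1+\ln\rho$, where $C_0=0$. So, in both classes,
$$\Psi\Big(\Big(\frac{C_l}{1+\ln\rho}\Big)_l\Big)\le1.\tag{9}$$
If a constant $\kappa'$ could replace $\kappa$, the profile $\kappa'(1+\ln\rho)/(2C(\gamma))$ would be achievable on every such subset. Fix $\gamma_{\max}$ and let $\gamma_{\min}\to0$. The lower bounds of Theorem 4, whose proof does not use Theorem 2, then force $\kappa'\ge\kappa$. ∎

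## Appendix C: Proof of Theorem 3

Let $z_l=C_1/C_l$ in class O and $z_l=\gamma_1/\gamma_l$ in class G. The condition of the theorem becomes
$$F_l\le\frac{2z_l}{1+z_l}\quad\text{for all }l.\tag{10}$$
Define $A=\sum_lz_l(r_l-r_{l-1})$ and $B=\sum_lp_lq_l$.

**Lemma 1.** *$AB\ge1$ throughout $\mathcal N$ if and only if (10) holds.*

*Proof.* Condition (10) always holds for $l=1$. For $l\ge2$, cut $[0,1)$ at its midpoint at level $l$. Then $AB=(1+z_l)(1-F_l/2)$, which is below $1$ exactly when (10) fails at $l$.

Now assume (10). By stretching time, it suffices to prove $A+B\ge2$ for all patterns. Both $xA$ and $xB$ are additive over the intervals of $\mathcal P_1$, so we may assume $\mathcal P_1=\{[0,x)\}$.

Insert the remaining points one at a time, in order of level. A level-$l$ point that cuts an interval into lengths $u$ and $v$ adds $z_l$ to $xA$ and subtracts $2F_luv$ from $xB$. Hence
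$$x(A+B)=1+x^2-\sum_{\rm cuts}(2F_luv-z_l).$$
Let $\theta(u)=(u-1)_+^2$. We claim that, for $z\in[0,1]$,
$$\frac{4uvz}{1+z}-z\le\theta(u+v)-\theta(u)-\theta(v).\tag{11}$$
Given (10) and (11), the sum over cuts telescopes to at most $\theta(x)\le(x-1)^2$. This gives $x(A+B)\ge2x$, as required.

To prove (11), take $u\ge v$ and $m=\sqrt{uv}$. The maximum of its left side over $z\in[0,1]$ is
$$0\ \ (m\le\tfrac12),\qquad(2m-1)^2\ \ (\tfrac12\le m\le1),\qquad2m^2-1\ \ (m\ge1).$$
The right side is nonnegative, since $\theta$ is convex and $\theta(0)=0$. So assume $m>\frac12$.

If $u\le1$, then $m\le1$, and the right side is $\theta(u+v)\ge(2m-1)^2$.

If $u>1$, the right side equals $2m^2-1+(1-v)_+^2$, which settles the case $m\ge1$. For $m<1$ we have $v\le m^2$, so $(1-v)^2\ge(1+m)^2(1-m)^2\ge2(1-m)^2$. The right side is then at least $2m^2-1+2(1-m)^2=(2m-1)^2$. ∎

In class O, the constraint $\Psi_{\rm O}\le1$ reads $A\le C_1$. By Theorem 1 and stretching, the optimal average AoI is $\inf_{\mathcal N}AB/(2C_1)$. Lemma 1 gives (a).

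In class G, put $\omega_l=z_l-z_{l+1}$ with $z_{L+1}=0$. Then $\omega$ is a probability vector, $A=\sum_l\omega_lr_l$, and
$$\Psi_{\rm G}(r)\le1\iff\sum_l\omega_le^{r_l}\le e^{C_1}.$$
By Jensen's inequality this constraint implies $A\le C_1$. Under (10) we get $B\ge1/C_1$, so fairness is optimal.

If (10) fails, stretch a pattern with $AB<1$ until $A<C_1$ and $B<1/C_1$. Mix its point, with weight $\delta$, into the fair point $r\equiv C_1$, $q\equiv1/C_1$. The derivative of $\sum_l\omega_le^{r_l}$ at $\delta=0$ is $e^{C_1}(A-C_1)<0$. For small $\delta>0$ the mixture is therefore feasible, and its average AoI is below $1/(2C_1)$. This proves (b). ∎

## Appendix D: Proof of Theorem 4

For the upper bounds, take a finite grid containing both ends of $\Gamma$, with $C_{l+1}/C_l\le1+\delta$. By (9) and the rounding in Appendix B, there are patterns with $\Psi(r)<1$ and $q_l$ arbitrarily close to $\kappa(1+\ln\rho)/C_l$. By (3), each SNR in $\Gamma$ enjoys the guarantee of the grid point below it. So both prices are at most $(1+\delta)\kappa(1+\ln\rho)$, for every $\delta>0$.

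The lower bounds rest on the following lemma.

**Lemma 2.** *Let $1=b_L<\dots<b_1=\varrho$ and $(r,q)\in\mathcal N$. Set $r(b)=r_l$ and $q(b)=q_l$ for $b\in(b_{l+1},b_l]$. Then*
$$\int_1^\varrho\Big(r(b)+\frac{\kappa q(b)}{b^2}\Big)db\ \ge\ 2\kappa\ln\varrho-0.05.$$

*Proof.* By continuity it suffices to treat patterns. Put $g=\sqrt\kappa$, so that $2g\ln2=\sqrt2$. Define
$$v(y)=2g\ln y-y+\frac1y\qquad(0.56\le y\le1.5),$$
and extend $v$ continuously by constants to $(0,\infty)$.

On $(0.56,1.5)$ we have $-y^2v'(y)=y^2-2gy+1$. The roots of this quadratic, $0.818\ldots$ and $1.221\ldots$, both lie in that interval. Hence, wherever $v'$ exists,
$$-y^2v'(y)\le y^2-2gy+1.\tag{12}$$
At the two roots, $v=\mp0.00538\ldots$ Therefore
$$\max v=v(0.56)=0.04272\ldots,\qquad\min v=v(1.5)=-0.00607\ldots,$$
and $g(\max v-\min v)<0.05$.

The function $w(y)=yv(y)$ is subadditive. To see this, let $y=y_1+y_2$ with $0<y_1\le y_2$, and distinguish three cases.

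- If $y\ge1.5$, then $v(y)=\min v$, and the claim is immediate.
- Suppose $y_1\le0.56$. On $(0.56,1.5)$ we have $w'(s)=2g(1+\ln s)-2s\le2g\ln g<0.041$. Thus $w'\le v(0.56)$ wherever it exists, and $w(y)-w(y_2)\le v(0.56)y_1=w(y_1)$.
- Otherwise $y_1,y_2\in(0.56,0.94)$, where $w''(s)=2g/s-2>0$. Then
$$w(y_1)+w(y_2)-w(y)\ge2w(y/2)-w(y)=\tfrac12(y-\sqrt2)^2\ge0.$$

Let $\mathcal P(b)=\mathcal P_l$ on $(b_{l+1},b_l]$ and $\mathcal P(1)=\mathcal P_L$. Define
$$\Phi(b)=\frac bx\sum_{J\in\mathcal P(b)}w\Big(\frac{g|J|}b\Big)=g\sum_{J\in\mathcal P(b)}\frac{|J|}x\,v\Big(\frac{g|J|}b\Big).$$
The second expression shows that $\Phi(\varrho)-\Phi(1)>-0.05$. When $b$ increases through a grid point, intervals merge, and by subadditivity $\Phi$ cannot jump upward. Between grid points, (12) gives almost everywhere
$$\Phi'(b)\le\frac1x\sum_{J\in\mathcal P(b)}\Big(1+\frac{\kappa|J|^2}{b^2}-\frac{2\kappa|J|}b\Big)=r(b)+\frac{\kappa q(b)}{b^2}-\frac{2\kappa}b.$$
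Integrating proves the lemma. ∎

Suppose now that $k/(2C(\gamma))$ is achievable on every finite subset of $\Gamma$. Define
$$\text{class O:}\quad\beta(\gamma)=\frac1{C(\gamma)},\ \ a=1;\qquad\qquad\text{class G:}\quad\beta(\gamma)=\frac1\gamma+\frac12,\ \ a=\frac2{2+\gamma_{\max}}.$$
In both cases $1/C\le\beta$, because $\ln(1+\gamma)\ge2\gamma/(2+\gamma)$.

Take a grid containing both ends of $\Gamma$, and put $b_l=\beta(\gamma_l)/\beta(\gamma_{\max})$ and $\varrho=b_1$. Choose it so that $b_l/b_{l+1}\le1+\delta$. Let $(r,q)$ be given by Theorem 1. Summation by parts, preceded in class G by $e^{r_l}-e^{r_{l-1}}\ge r_l-r_{l-1}$, yields
$$1\ge\Psi(r)\ge\beta(\gamma_{\max})\Big(ar_L+\int_1^\varrho r(b)\,db\Big),\qquad q_l\le k\beta(\gamma_{\max})b_l.$$
Shrink time by the factor $k\beta(\gamma_{\max})$. The new point of $\mathcal N$ satisfies
$$ar_L+\int_1^\varrho r(b)\,db\le k,\qquad q(b)\le(1+\delta)b,\qquad r_L\ge1/q_L\ge1.$$
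Applying Lemma 2 and letting $\delta\to0$ gives
$$k\ge a-0.05+\kappa\ln\varrho.$$

In class O we have $a=1$ and $\varrho=\rho$, which is the stated bound. In class G, $C(\gamma_{\max})\le\gamma_{\max}$ gives
$$\varrho=a\gamma_{\max}\beta(\gamma_{\min})\ge a\rho.$$
Since $a\ge1+\ln a$, we obtain $k\ge0.95+\kappa\ln\rho+(1+\kappa)\ln a$, where $\ln a=-\ln(1+\gamma_{\max}/2)$. ∎
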